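\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Amax}{A_{\mathrm{max}}}
\newcommand{\Aavg}{A_{\mathrm{avg}}}
\newcommand{\chase}{\mathsf{CHASE}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}

\title{Energy Lower Bounds Beyond Information Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sleeping CONGEST model, the energy of a node is the number of rounds it spends awake. Dufoulon, Pandurangan and Robinson (DISC 2026) derive energy lower bounds from the information cost of a two-party function embedded across a cut. Such bounds charge a node for the information it has to relay. They miss the cost to a node that relays little but cannot tell when it will be needed.

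We prove a stronger theorem that accounts for both costs. It turns a low-energy algorithm on a suitably layered graph family into a multiparty protocol with few bits \emph{and few rounds}, whatever the running time of the algorithm. For constant error, its two-party case implies the information-cost theorem, with randomized communication complexity in place of information cost and without the assumption on input supports.

The multiparty case gives polynomial lower bounds for problems that can be solved with one message per edge and direction, and for which the information-cost theorem provably gives only a constant. On connected graphs with $n$ nodes and at most $m$ edges, where $m\ge 2n$, threshold activation (bootstrap percolation with a threshold at each node) has expected node-averaged energy complexity $\tilde\Theta(\min\{\sqrt m,n^{2/3}\})$. The matching upper bound comes from a new algorithm. In the same measure, computing the $3$-core of graphs of maximum degree $4$ has complexity $\tilde\Theta(\sqrt n)$. For a suitable $k=\tO(n^{1/3})$, computing the $k$-core requires worst-case energy $\tOm(n^{2/3})$.
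\end{abstract}

\section{Introduction}

The sleeping model~\cite{CGP} lets a node switch itself off until a round of its choice. Only awake rounds cost energy, and a message sent to a sleeping node is lost. Several global problems are very cheap in this model. Spanning trees and minimum spanning trees need $O(\log n)$ energy~\cite{BM,AMP}, and undirected single-source shortest paths need polylogarithmic energy~\cite{GT}.

Dufoulon, Pandurangan and Robinson~\cite{DPR} recently gave a general method for proving that a problem is expensive. Suppose that a two-party function of information cost $I=n^{O(1)}$ is embedded in a family of graphs with $\ell$ layers. Suppose also that each cut between consecutive layers has at most $s$ endpoints on each side, each with at most $d$ cut edges. Their main theorem gives the lower bounds
\begin{equation}\label{eq:dpr}
\Omega\Big(\frac{I}{d\,s\log n}\Big)\quad\text{(worst case)},\qquad
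\Omega\Big(\frac{\ell-1}{n}\cdot\frac{I}{d\log n}\Big)\quad\text{(node-averaged)},
\end{equation}
the second under the assumption that each party has $2^{O(I)}$ possible inputs. This determines the energy complexity of diameter, minimum vertex cover and other problems up to logarithmic factors.

All these problems force many bits through some edge, even if the nodes never sleep. Now consider the $k$-core, which is what remains of a graph after repeatedly deleting nodes of degree less than $k$. Here it suffices that each node tell its neighbors when it is deleted. There is no congestion, and we show that \eqref{eq:dpr} never exceeds a constant for this problem. Yet the obvious algorithm keeps nodes awake for up to $n$ rounds, because they do not know when their one message will arrive. Breadth-first search has the same difficulty, and there it can be overcome with polylogarithmic energy~\cite{GT}. We ask whether waiting alone can force polynomial energy, and whether a general theorem can detect this.

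\subsection{Our Contributions}

We answer both questions affirmatively. We extend the layered families used in~\cite{DPR} to families with a hub and $p$ layered branches; the earlier families are the case $p=1$. We simulate algorithms on them by \emph{committee protocols}, with one party for the hub and one for each branch. In a round of such a protocol, either all parties speak simultaneously, or the hub has an arbitrarily long conversation with at most $p/64$ branches that are chosen before the round begins.

\medskip
\begin{mdframed}
\textbf{Theorem~\ref{thm:main} (informal; see Section~\ref{sec:families}).}
Let a function $f$ on inputs of polynomial length be embedded in a family with $p$ branches and $\ell$ layers. Suppose that every cut has at most $c$ edges and at most $s$ endpoints on the side away from the hub, each with at most $d$ cut edges. Then a constant-error algorithm with worst-case energy $A=n^{O(1)}$ yields a committee protocol for $f$ with $\tO(sA/p)$ rounds and $\tO(cA)$ bits. For node-averaged energy, the same holds with $s$ replaced by $n/(\ell-1)$ and $c$ by $dn/(\ell-1)$.
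\end{mdframed}
\medskip

For $p=1$, the bound on bits alone recovers \eqref{eq:dpr} with no logarithmic loss (Corollary~\ref{cor:two}). It also replaces information cost by randomized communication complexity, replaces $ds$ by $c\le ds$, and removes the support assumption.

The larger gain comes from the bound on rounds, and in particular from the division by $p$. The branches may wake up at different times, so an execution can contain $sA$ consecutive interactions with the hub. However, a sleeping branch has already committed to its next wake-up time. Hence a small set of branches containing the participants of the next $\Omega(p)$ interactions can be named in advance, and all these interactions fit into one round.

We combine the theorem with a pointer-chasing function that needs either $\tOm(p)$ rounds or $\tOm(p^2)$ bits, although its evaluation consults each branch at most once (Lemma~\ref{lem:chase}). Table~\ref{tab:results} lists the consequences. The lower bounds allow error $1/3$, shared randomness and unlimited running time. To our knowledge, they are the first polynomial energy lower bounds for these problems. We match the node-averaged bounds up to polylogarithmic factors by a randomized algorithm that never errs. We do not prove matching worst-case upper bounds.

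\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Problem & Lower bound & Upper bound & Our result\\
\midrule
Threshold activation & $\tOm(\min\{\sqrt m,n^{2/3}\})^\dagger$ & $\tO(\min\{\sqrt m,n^{2/3}\})^\dagger$ & Corollary~\ref{cor:threshold}\\
$3$-core, maximum degree $4$ & $\tOm(\sqrt n)^\dagger$ & $\tO(\sqrt n)^\dagger$ & Corollary~\ref{cor:3core}\\
$k$-core, suitable $k=\tO(n^{1/3})$ & $\tOm(n^{2/3})^*$ & $O(n)^*$ (peeling) & Corollary~\ref{cor:kcore}\\
\bottomrule
\end{tabular}
\caption{Energy bounds on connected graphs: $\dagger$ expected node-averaged, $*$ worst case. The first row is for graphs with at most $m$ edges, where $m\ge2n$. In every row, the bounds \eqref{eq:dpr} are at most a constant (Proposition~\ref{prop:barrier}).}
\label{tab:results}
\end{table}

\section{Preliminaries}

\subsection{Distributed Computing Model}

The network is a connected graph on $n$ nodes. Each node has a unique $O(\log n)$-bit identifier and possibly a local input, and it knows $n$. Rounds are synchronous, and a message has $O(\log n)$ bits. An algorithm decides a predicate $P$ with error $\epsilon$ if, with probability at least $1-\epsilon$, some node outputs $1$ exactly when $P$ holds. Our lower bounds allow shared randomness and knowledge of the neighbors' identifiers. Logarithms are binary, and $\tO$, $\tOm$, $\tilde\Theta$ hide polylogarithmic factors.

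\subsection{Sleeping Model}

All nodes are awake in round $1$. An awake node knows the round number. It first sends its messages, then receives those sent to it in this round, and then either terminates or chooses its next awake round. Let $A_v$ be the number of awake rounds of $v$. For an algorithm on a class of instances, put
\[
\Amax=\max_G\max_v\EE[A_v],\qquad \Aavg=\max_G\frac1n\sum_v\EE[A_v].
\]
We call $\Aavg$ the \emph{expected node-averaged energy}. We have $1\le\Aavg\le\Amax$, and any lower bound on $\Amax$ also bounds the worst-case energy.

\subsection{Basic Facts}

We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathcal U$ for the uniform distribution on $\{0,1\}^\lambda$.

\begin{fact}[Pinsker's inequality, see~\cite{CT}]\label{f:pinsker}
A distribution $\nu$ on $\{0,1\}^\lambda$ of entropy $\lambda-\delta$ satisfies $\|\nu-\mathcal U\|\le\sqrt{2\delta\ln2}$.
\end{fact}

\begin{fact}\label{f:xor}
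If $\nu$ is the law of the XOR of independent strings with laws $\nu_1,\dots,\nu_w$, then $\|\nu-\mathcal U\|\le\prod_i\|\nu_i-\mathcal U\|$.
\end{fact}
\noindent Indeed, $\nu-\mathcal U$ is the convolution of the functions $\nu_i-\mathcal U$, and the $\ell_1$ norm is submultiplicative under convolution.

\begin{fact}[see~\cite{KN}]\label{f:compare}
Two parties with public coins can compare integers of $n^{O(1)}$ bits in $O(\log n)$ rounds of $O(\log n)$ bits each, with any desired inverse-polynomial error.
\end{fact}
\noindent They find the first differing bit by binary search, testing prefixes for equality by hashing.

\subsection{Additional Related Work}

Layered families and the stretching of cuts come from~\cite{ITCS}, and were applied to node-averaged energy in~\cite{DPR}. The $\Omega(\log n)$ energy bound for broadcast~\cite{CDHHLP,AMP} is an earlier lower bound that does not stem from congestion.

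The closest precedent for our simulation is due to Fraigniaud, Montealegre, Rapaport and Todinca~\cite{FMRT}, who work in a model where listening is free. They give a two-party simulation with few rounds. Its communication is quadratic in the number of activations at the cut and grows with the logarithm of the running time. They use it to prove an $\tOm(n^{1/4})$ bound for a pointer-chasing problem with $O(1)$ activations per edge, for polynomial-time algorithms on graphs of polynomial degree. We borrow their device of running one side as if no further messages will arrive. In their model the $k$-core has constant cost.

Blin et al.~\cite{Blin} prove round lower bounds for $k$-core and degeneracy in CONGEST. Assadi et al.~\cite{AGLMM} study these problems in streaming and two-party communication. Like one of their protocols, our algorithm ignores a node until it is close to its threshold. The encoding of monotone circuits by cores goes back to Anderson and Mayr~\cite{AM}, and Heath~\cite{Heath} used cyclic circuits to route memory requests on demand.

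Our hard function is a variant of pointer chasing~\cite{NW}. Its analysis draws on alternating extraction~\cite{DP} and on the XOR of random table positions from bounded-storage cryptography~\cite{Maurer}. Chains of unpredictable accesses were also used for parallel lower bounds in the random oracle model~\cite{CHS}.

\section{A Multiparty Framework for Energy Complexity Lower Bounds}

Section~\ref{sec:committee} introduces the communication model and a function that is hard in it. Section~\ref{sec:families} proves the main theorem, which transfers such hardness to energy.

\subsection{Committee Protocols}\label{sec:committee}

\begin{definition}[Committee Protocol]
Parties $0,1,\dots,p$ hold inputs $x_0,\dots,x_p$, share public coins, and write on a common board. We call parties $1,\dots,p$ \emph{players}. At the start of a round, the board and the coins determine which of the following takes place.
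\begin{itemize}
\item An \emph{open round}: the parties write simultaneously. The board and the coins determine the length of each message, which may be zero.
\item A \emph{committee round}: the board and the coins determine a set $W$ of at most $p/64$ players. Party $0$ and the members of $W$ then run any blackboard protocol, with any number of alternations. The other players are silent.
\end{itemize}
The final board and the coins determine the output. Rounds and bits are counted in the worst case.
\end{definition}

For $p=1$ these are ordinary public-coin two-party protocols.

\paragraph{The function $\chase_q$.}
Let $q\ge64$ be a power of two, identify $[q]$ with $\{0,1\}^{\log q}$, and set
\[
w=2\log q,\qquad p=wq^2,\qquad T=q^2/32,\qquad \lambda=4w\log q .
\]
The players form $w$ \emph{banks}, and each bank consists of $q$ \emph{groups} of $q$ players. Player $i$ holds a table $x_i:[q]^2\to\{0,1\}^\lambda$. An \emph{address} $(g,y,e)\in[q]\times[q]\times[q]^2$ names, within a bank, entry $e$ of player $y$ of group $g$. A \emph{state} consists of one address per bank, so states are exactly the $\lambda$-bit strings. Party $0$ holds the first state $\sigma_1=x_0$.

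There are $T$ steps, divided into $q$ consecutive \emph{blocks} of $q/32$ steps. In step $t$, each bank receives its address in $\sigma_t$ as a \emph{request}. Within a bank, a request is \emph{forwarded} if it is the first of its block to name its group. It is \emph{served} if it is the first forwarded request, over all steps, to name its player. The \emph{answer} to a served request is the table entry that it names. The state $\sigma_{t+1}$ is the XOR of the answers in step $t$, or zero if there are none. The value of $\chase_q$ is the first bit of $\sigma_{T+1}$.

The rules for discarding requests ensure that each table is read at most once and that requests can be routed by a small circuit. The function has an obvious protocol with $T+1$ rounds and $\tO(p)$ bits. Saving a single round is expensive.

\begin{lemma}[Committee Lower Bound]\label{lem:chase}
Every committee protocol that computes $\chase_q$ with error at most $2/5$ uses more than $q^2/32$ rounds or more than $pq^2/32$ bits.
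\end{lemma}

\paragraph{Overview of the Proof of Lemma~\ref{lem:chase}.}
We reveal one state per round and maintain that the next state is almost uniform. The committee is chosen before the current state is revealed, so a typical request goes to a player outside it. Since the board is short, that player has disclosed little about a typical entry. A single answer is therefore within a constant distance of uniform, on average. The XOR over the $w$ independent banks reduces this distance to $O(2^{-w})$, which is small enough to sum over all $T$ steps. The proof is in Appendix~\ref{app:chase}.

\subsection{Lower Bounds for Branched Graph Families}\label{sec:families}

\begin{definition}[$p$-Branched $\ell$-Separated Family]
Let $\ell\ge2$, let $f:X_0\times\dots\times X_p\to\{0,1\}$ have a finite domain, and let $P$ be a predicate. Consider connected networks $G_x$ on a common set of $n$ nodes. The nodes are partitioned into nonempty sets: a \emph{hub} $H$ and \emph{layers} $V_{i,j}$ for $i\in[p]$ and $j\in[\ell-1]$. Put $V_{i,0}=H$. The networks form a \emph{$p$-branched $\ell$-separated family for $f$ and $P$} if:
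\begin{enumerate}
\item[(a)] every edge lies inside some $V_{i,j}$ or joins some $V_{i,j-1}$ to $V_{i,j}$;
\item[(b)] the edges, weights and node inputs inside $H$ depend only on $x_0$, those inside $V_{i,\ell-1}$ depend only on $x_i$, and everything else is fixed;
\item[(c)] $G_x$ satisfies $P$ if and only if $f(x)=1$.
\end{enumerate}
\emph{Cut $j$} consists of the edges between $V_{i,j-1}$ and $V_{i,j}$, over all $i$. Its \emph{outer endpoints} are those in $\bigcup_iV_{i,j}$. Let $c$, $s$ and $d$ be the maxima, over all cuts, of the number of edges, the number of outer endpoints, and the number of edges of the cut at one outer endpoint.
\end{definition}

For $p=1$ these are the $\ell$-separated families of~\cite{ITCS,DPR}. Connectivity gives $p\le s\le c\le ds$, and clearly $p\le n/(\ell-1)$.

\begin{theorem}[Energy $\longrightarrow$ Rounds and Bits]\label{thm:main}
Fix constants $0<\epsilon<\epsilon'<1/2$ and consider a $p$-branched $\ell$-separated family for $f$ and $P$. If $p=1$, let $\kappa=1$. If $p>1$, let $\kappa=\log^3n$ and assume that the inputs of $f$ have $n^{O(1)}$ bits. Suppose that an algorithm decides $P$ on this family with error $\epsilon$ and has $\Aavg=n^{O(1)}$. Then $f$ has a committee protocol with error $\epsilon'$ that uses
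\[
O(\kappa\,a/p)\ \text{rounds}\qquad\text{and}\qquad O(\kappa\,a'\log n)\ \text{bits},
\]
for each of the following choices:
\begin{enumerate}
\item[(a)] $a=n\Aavg/(\ell-1)$ and $a'=da$;
\item[(b)] $a=s\Amax$ and $a'=c\Amax$.
\end{enumerate}
No bound on the running time of the algorithm is needed.
\end{theorem}

\begin{proof}
To avoid confusion, we refer to the rounds of the algorithm as \emph{times}.

\emph{Setup.} The public coins supply all random bits of the algorithm, a uniform $j\in[\ell-1]$, and independent hash functions. Player $i$ simulates the layers $V_{i,j},\dots,V_{i,\ell-1}$, and party $0$ simulates all remaining nodes. Each party knows the initial states of its nodes. Let $U_i$ be the set of outer endpoints of cut $j$ in branch $i$. Let $\alpha$ be the sum of $A_u$ over $u\in\bigcup_iU_i$, and let $\alpha'$ be the same sum with each $u$ weighted by its number of edges in cut $j$.

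In both (a) and (b), we have $\EE[\alpha]\le a$, $\EE[\alpha']\le a'$ and $p\le a\le a'$ on every input. For (a), this uses that different cuts have disjoint sets of outer endpoints. Put $\gamma=\epsilon'-\epsilon$. By Markov's inequality, with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:good}
\alpha\le6a/\gamma,\qquad\alpha'\le6a'/\gamma,\qquad\sum_vA_v\le M:=\lceil6n\Aavg/\gamma\rceil=n^{O(1)}.
\end{equation}
We describe the protocol assuming \eqref{eq:good} and assuming that no hash test errs.

\emph{Appointments.} An \emph{appointment} is a pair $(\tau,i)$ such that a node of $U_i$ is awake at time $\tau$. There are at most $\alpha$ appointments, and every message delivered across the cut belongs to one of them. We process them in lexicographic order. The invariant is that every party knows the messages delivered to its nodes in the processed appointments, together with their times.

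No message reaches the nodes of player $i$ from outside between two of its appointments. So player $i$ can compute its first unprocessed appointment, which we call its \emph{key}. If there is none, the key is $(\infty,i)$. A key changes only when that appointment is processed.

\emph{Processing the least key $(\tau,i)$.} The number $\tau$ may be too long to write, so player $i$ writes an $O(\log n)$-bit hash of it. Party $0$ computes a \emph{tentative execution} of its nodes, in which they receive the messages recorded so far and no others from outside. It lists the first $M$ times at which one of its nodes is awake in this execution, and tests each against the hash.

All appointments before time $\tau$ have been processed. Hence the tentative execution agrees with the true one up to and including the sending step at time $\tau$. By \eqref{eq:good}, $\tau$ is on the list exactly when a node of party $0$ is awake at time $\tau$.

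Party $0$ announces whether there is a match. If there is none, nothing is delivered in this appointment. Otherwise party $0$ now knows $\tau$. Player $i$ writes the cut edges at the awake nodes of $U_i$, and the two parties exchange the messages sent over these edges at time $\tau$. This preserves the invariant. With lengths announced in advance, it takes $O(1)$ alternations. Over all appointments it takes $O(\alpha'\log n)$ bits.

\emph{Comparing keys.} This is needed only if $p>1$. Given $j$ and the random bits of the algorithm, let $\mathcal K$ consist of the pairs $(\infty,i)$ and of all pairs that occur among the first $M$ appointments on at least one input. Every party knows $\mathcal K$, and
\[
|\mathcal K|\le p+M\prod_i|X_i|\le2^{n^{O(1)}}.
\]
By \eqref{eq:good}, all keys lie in $\mathcal K$. Two players compare keys by applying Fact~\ref{f:compare} to their ranks in $\mathcal K$.

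\emph{Windows.} The protocol is a sequence of \emph{windows}. At the start of a window, every player announces whether its key is finite. If no key is finite, every party can finish its simulation and write whether one of its nodes outputs $1$.

Otherwise the players sort their keys with a sorting network of depth $O(\log^2p)$~\cite{Batcher}, running the comparisons of each level in parallel. All of this takes $O(\kappa)$ open rounds and $O(\kappa p\log n)$ bits. If $p<64$, they then process the least key in $O(1)$ open rounds, and the window ends.

If $p\ge64$, let $W$ consist of the $\lfloor p/64\rfloor$ players with the least keys. Let $\zeta$ be the largest of these keys; its owner keeps a copy. In one committee round, the members of $W$ repeatedly process their least key, as long as it is finite and at most $\zeta$. After each appointment, the player concerned announces whether its new key is finite. It then inserts the key, by binary search, into the sorted list of $\zeta$ and the members' keys. This costs $O(\log^3n)$ bits and involves only members of $W$.

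The keys outside $W$ exceed $\zeta$ and do not change, so appointments are processed in the correct order. If $\zeta$ is finite, the window processes at least $|W|$ appointments. Otherwise it processes all that remain.

\emph{Cost and error.} In every case there are $O(\alpha/p+1)$ windows. The protocol thus uses $O(\kappa(\alpha/p+1))$ rounds and $O(\kappa(\alpha+\alpha'+p)\log n)$ bits. By \eqref{eq:good} and $p\le a\le a'$, these are within the claimed bounds. We cut off any run that would exceed them. A run without hash errors makes $n^{O(1)}$ hash tests, so $O(\log n)$-bit hashes keep the probability of a first error below $\gamma/2$. The total error is at most $\epsilon+\gamma/2+\gamma/2=\epsilon'$.
\end{proof}

We first specialize the theorem to two parties. Let $R_\epsilon(f)$ denote public-coin communication complexity with error $\epsilon$.

\begin{corollary}\label{cor:two}
Let $p=1$, let $\epsilon\in(0,1/2)$ be constant, and suppose that $R_\epsilon(f)\ge I$, where $I=n^{O(1)}$. Every algorithm that decides $P$ with error $\epsilon$ has
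\[
\Amax=\Omega\Big(\frac{I}{c\log n}\Big)\qquad\text{and}\qquad\Aavg=\Omega\Big(\frac{\ell-1}{n}\cdot\frac I{d\log n}\Big).
\]
\end{corollary}
\begin{proof}
If $\Aavg\ge I$ there is nothing to prove. Otherwise apply Theorem~\ref{thm:main}, and reduce the error from $\epsilon'$ to $\epsilon$ by a majority vote over $O(1)$ repetitions. This gives $I=O(a'\log n)$ for both choices of $a'$.
\end{proof}

Information cost never exceeds $R_\epsilon(f)$, and $c\le ds$. So, for constant error, Corollary~\ref{cor:two} implies both bounds in \eqref{eq:dpr}, with no assumption on supports. Our applications use the following multiparty consequence.

\begin{corollary}\label{cor:plug}
Suppose that $P$ has a $p$-branched $\ell$-separated family for $\chase_q$ with $c=\tO(p)$. Every algorithm that decides $P$ with error $1/3$ has $\Amax=\tOm(q^2)$. If also $d=O(1)$ and $\ell-1=\tOm(n/p)$, then $\Aavg=\tOm(q^2)$.
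\end{corollary}
\begin{proof}
Since $q^2\le p\le n$, the inputs have polynomial length. We may assume $\Aavg\le q^2$. Let $A$ be $\Amax$ for the first statement and $\Aavg$ for the second. Theorem~\ref{thm:main} gives a protocol with error $2/5$, $\tO(A)$ rounds and $\tO(pA)$ bits. Either alternative of Lemma~\ref{lem:chase} forces $A=\tOm(q^2)$.
\end{proof}

\section{Applications}

In \emph{threshold activation}, each node $v$ is given an integer $\theta(v)\ge0$. Initially no node is active, and $v$ becomes active once at least $\theta(v)$ of its neighbors are active. The final active set does not depend on the order of activations, and each node must output whether it belongs to this set. With $\theta(v)=\max\{0,\deg(v)-k+1\}$, the nodes that stay inactive form the $k$-core. Both problems can be solved in $O(n)$ rounds with at most one message per edge and direction.

We first check that \eqref{eq:dpr} gives nothing for these problems.

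\begin{proposition}\label{prop:barrier}
Let $P$ state that a designated node becomes active, or that all nodes do. For every family for $f$ and $P$ with $p=1$, and every $I\le R_\epsilon(f)$, both expressions in \eqref{eq:dpr} are $O(1)$. This includes the thresholds that define the $k$-core.
\end{proposition}
\begin{proof}
Some cut has at most $n/(\ell-1)$ outer endpoints, and hence has $c_0\le\min\{ds,\,dn/(\ell-1)\}$ edges. The two parties take turns. Each runs the process on its side as far as possible, and names the cut edges whose endpoint on its side has newly become active. They stop after two consecutive empty turns. Each edge is named at most twice, so $R_\epsilon(f)=O(c_0\log n)$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:graphs}, supplies the graphs for our lower bounds.

\begin{lemma}\label{lem:graphs}
For every power of two $q\ge64$ and every $\ell\ge2$, there are two $p$-branched $\ell$-separated families for $\chase_q$ and the predicate that a designated node becomes active. Both have $d=1$ and $c=O(p\lambda)$.
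\begin{enumerate}
\item[(i)] The \emph{sparse} family has fixed edges, degrees at most $3$ and thresholds at most $2$. A node whose threshold is $0$ or depends on the input has degree $1$ and threshold at most $1$. For $\ell=2$ there are $\tO(q^4)$ nodes.
\item[(ii)] The \emph{dense} family has degrees and thresholds $\tO(q)$. For $\ell=2$ there are $\tO(q^3)$ nodes and $\tO(q^4)$ edges.
\end{enumerate}
In both, increasing $\ell$ by one adds $\Theta(p\lambda)$ nodes and $5/4$ times as many edges.
\end{lemma}

The upper bounds come from the following theorem, proved in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:alg}
On connected graphs with $n$ nodes and $m$ edges, threshold activation has a randomized algorithm that is always correct, runs for $n^{O(1)}$ rounds, and has expected node-averaged energy $\tO(\min\{\sqrt m,n^{2/3}\})$. The same therefore holds for the $k$-core, for every $k$.
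\end{theorem}

In the corollaries below, $n$ is sufficiently large and algorithms may err with probability $1/3$.

\begin{corollary}[Threshold Activation]\label{cor:threshold}
Let $m\ge2n$. On connected graphs with $n$ nodes and at most $m$ edges, threshold activation has expected node-averaged energy complexity $\tilde\Theta(\min\{\sqrt m,n^{2/3}\})$.
\end{corollary}
\begin{proof}
Take the largest $q$ for which the dense family with $\ell=2$ has at most $n/2$ nodes and at most $m/4$ edges. Then $q^2=\tOm(\min\{\sqrt m,n^{2/3}\})$. Increase $\ell$ as far as $n$ nodes permit, so that $\ell-1=\Omega(n/(p\lambda))$. Pad the hub with a pendant path of nodes of threshold $3$, which never become active, to obtain exactly $n$ nodes. There are at most $m/4+5n/4\le m$ edges. Apply Corollary~\ref{cor:plug} and Theorem~\ref{thm:alg}.
\end{proof}

\begin{corollary}[$3$-Core]\label{cor:3core}
On connected graphs of maximum degree $4$, computing the $3$-core has expected node-averaged energy complexity $\tilde\Theta(\sqrt n)$.
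\end{corollary}
\begin{proof}
In the sparse family, $\theta(v)+2-\deg(v)$ lies in $\{0,1,2,3\}$ for every node $v$. If this number is positive, join $v$ to that many nodes of a private copy of $K_4$ in the same layer. A node with an input-dependent threshold always receives a copy, so the node set stays fixed. The cuts are unchanged and the maximum degree is at most $4$.

The copies of $K_4$ are never peeled, and $v$ now has degree $\theta(v)+2$. So $v$ is peeled exactly when $\theta(v)$ of its original neighbors have been peeled. Hence the designated node is outside the $3$-core if and only if $\chase_q=1$.

Choose $q^2=\tOm(\sqrt n)$ and $\ell-1=\tOm(n/p)$ as before. Pad with a path hanging from a degree-$3$ node of a copy of $K_4$ in the hub. Apply Corollary~\ref{cor:plug} and Theorem~\ref{thm:alg}.
\end{proof}

\begin{corollary}[$k$-Core]\label{cor:kcore}
For some $k=\tO(n^{1/3})$, every algorithm that computes the $k$-core of connected $n$-node graphs has $\Amax=\tOm(n^{2/3})$.
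\end{corollary}
\begin{proof}
Take the dense family with $\ell=2$, and let $k=\tO(q)$ exceed all degrees and thresholds in it. Add a clique of $2k$ nodes to the hub and to each branch. Join each original node $v$ to $k-1+\theta(v)-\deg(v)\in[0,2k]$ nodes of the clique in its own part. The cliques are never peeled, and $v$ is peeled exactly when $\theta(v)$ of its original neighbors have been peeled.

The cut is unchanged, and there are $\tO(q^3)$ nodes. Take $q$ as large as $n$ nodes permit, and pad with leaves attached to the clique of the hub. Corollary~\ref{cor:plug} gives $\Amax=\tOm(q^2)=\tOm(n^{2/3})$.
\end{proof}

\section{Conclusion}

A low-energy algorithm is limited in how much it communicates and also in how adaptively it chooses who communicates. Theorem~\ref{thm:main} captures both limits. The second yields polynomial lower bounds for problems without congestion, and for threshold activation and the bounded-degree $3$-core the node-averaged bounds are tight up to polylogarithmic factors.

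Several questions remain. The worst-case energy of the $k$-core lies between $\tOm(n^{2/3})$ and $O(n)$, and its node-averaged energy on general graphs lies between $\tOm(\sqrt n)$ and $\tO(n^{2/3})$. We also do not know whether committee protocols give polynomial bounds for directed reachability, or for maximum matching, whose energy complexity was left open in~\cite{DPR}.

\appendix

\section{Proof of Lemma~\ref{lem:chase} (Committee Lower Bound)}\label{app:chase}

Let the inputs be independent and uniform. By averaging over the coins, it suffices to show that a deterministic protocol with exactly $T$ rounds and at most $C=pq^2/32$ bits is correct with probability less than $3/5$. Let $\Pi_t$ be what is written in round $t$. Let $W_t$ be the committee of that round, with $W_t=\emptyset$ if the round is open.

\paragraph{Histories.}
For $t\ge1$, let $S_t$ be the set of players named by the served requests of step $t$, and let $Y_t$ be the list of their answers. Put $S_0=\{0\}$ and $Y_0=x_0$. Then $Y_t$ determines $\sigma_{t+1}$. Define
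\[
\mathcal H_t=(Y_0,\dots,Y_{t-1},\Pi_1,\dots,\Pi_t),\qquad
\Delta_t=\EE\,\big\|\law(\sigma_{t+1}\mid\mathcal H_t)-\mathcal U\big\| .
\]
The history $\mathcal H_t$ determines $\sigma_1,\dots,\sigma_t$, the sets $S_0,\dots,S_t$, and the type and committee of round $t+1$. Since $\mathcal H_0$ is empty, $\Delta_0=0$. We will show that
\begin{equation}\label{eq:step}
\Delta_t\le\Delta_{t-1}+3\cdot2^{-w}\qquad(1\le t\le T).
\end{equation}
It follows that $\Delta_T\le3T/q^2=3/32$. The output is determined by $\mathcal H_T$, so it equals the first bit of $\sigma_{T+1}$ with probability at most $1/2+\Delta_T/2<3/5$, as required.

Fix $t$. Let $\mathcal G$ consist of $\mathcal H_{t-1}$ and, if round $t$ is open, the messages written in it by the parties outside $S_{t-1}$. Note that $\mathcal H_t$ determines $\mathcal G$. The event that $\mathcal H_{t-1}$, $\mathcal G$ or $\mathcal H_t$ takes a given value is an intersection of conditions on single inputs. Each condition says that a party writes a given message on a given board, or that $x_0$ or a given table entry has a given value. Hence the inputs are independent conditioned on any of these three variables.

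\paragraph{The current state is almost uniform given $\mathcal G$.}
Given $\mathcal H_{t-1}$, the state $\sigma_t$ is a function of the inputs of $S_{t-1}$. The additional messages in $\mathcal G$ are functions of the other inputs. By independence,
\begin{equation}\label{eq:seed}
\EE\,\big\|\law(\sigma_t\mid\mathcal G)-\mathcal U\big\|=\Delta_{t-1}.
\end{equation}

\paragraph{Fresh players.}
The inputs that produce the board $\Pi_1,\dots,\Pi_t$ form a product set $X_0'\times\dots\times X_p'$. Call a player \emph{fresh} if it lies outside $S_1\cup\dots\cup S_{t-1}\cup W_t$. For a fresh player $i$, both $\mathcal G$ and $\mathcal H_t$ record all its messages in the first $t$ rounds and none of its entries. So, conditioned on either of them, $x_i$ is uniform on $X_i'$.

For a bank $\beta$ and an address $z$, call the pair $(\beta,z)$ \emph{blocked} if the player it names is not fresh, or if its group was named by a request to bank $\beta$ in an earlier step of the block containing $t$. This is determined by $\mathcal G$. If $(\beta,z)$ is blocked, put $\varphi_\beta(z)=2$. Otherwise let $\varphi_\beta(z)=\|\nu-\mathcal U\|$, where $\nu$ is the law of the named entry given $\mathcal G$. For a state $\sigma=(z_1,\dots,z_w)$, put
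\[
\psi(\sigma)=\min\Big\{2,\ \prod_{\beta=1}^w\varphi_\beta(z_\beta)\Big\}.
\]
The function $\psi$ is determined by $\mathcal G$.

Now condition on $\mathcal H_t$, which fixes $\sigma_t$. Each bank contributes to $\sigma_{t+1}$ either zero or an entry of one of its own players, so the contributions are independent. An unblocked request is forwarded. It is also served, because otherwise an earlier request to its player would have been served. Its answer has the same law as it has given $\mathcal G$. Fact~\ref{f:xor} therefore gives
\[
\|\law(\sigma_{t+1}\mid\mathcal H_t)-\mathcal U\|\le\psi(\sigma_t).
\]
Let $\bar\psi$ be the average of $\psi$ over all states. Since $0\le\psi\le2$, equation \eqref{eq:seed} yields
\begin{equation}\label{eq:psi}
\Delta_t\le\EE[\psi(\sigma_t)]\le\Delta_{t-1}+\EE[\bar\psi].
\end{equation}

\paragraph{Bounding $\bar\psi$.}
Let $\bar\varphi$ be the average of $\varphi_\beta(z)$ over all $pq^2$ pairs $(\beta,z)$. The addresses in a uniform state are independent, so the AM--GM inequality gives $\bar\psi\le\bar\varphi^{\,w}$.

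In each bank, fewer than $q/32$ groups were named earlier in the block, and fewer than $q^2/32$ requests were served earlier. Moreover $|W_t|\le p/64$. So the fraction of blocked pairs is at most $5/64$.

Let $\rho=\prod_i|X_i'|/|X_i|$ be the probability of the board $\Pi_1,\dots,\Pi_t$. There are at most $2^C$ such boards. Hence, with probability at least $1-2^{-w}$,
\[
\log(1/\rho)\le C+w\le pq^2/16 .
\]
Suppose that this holds. Define the \emph{deficit} of an entry as $\lambda$ minus its entropy given the value of $\mathcal G$. By subadditivity of entropy, the deficits of the entries of a fresh player $i$ sum to at most $\log(|X_i|/|X_i'|)$. So the deficits of all unblocked pairs sum to at most $pq^2/16$. By Fact~\ref{f:pinsker} and concavity of the square root,
\[
\bar\varphi\le2\cdot\frac5{64}+\sqrt{\frac{2\ln2}{16}}<\frac12 .
\]
Thus $\bar\psi\le2^{-w}$ with probability at least $1-2^{-w}$, and $\bar\psi\le2$ always. Together with \eqref{eq:psi}, this proves \eqref{eq:step}. \qed

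\section{Proof of Lemma~\ref{lem:graphs} (The Graph Families)}\label{app:graphs}

We describe a Boolean circuit with cycles that evaluates $\chase_q$, make it monotone, and turn it into an undirected graph.

\paragraph{The circuit.}
Given bits $\xi_1,\dots,\xi_h$ and words $v_1,\dots,v_h$, a \emph{selector} returns $v_i$ for the first $i$ with $\xi_i=1$, and the zero word if there is none. We implement it as $o_1$, where
\begin{equation}\label{eq:selector}
o_i=(\xi_i\wedge v_i)\vee(\neg\xi_i\wedge o_{i+1}),\qquad o_{h+1}=0.
\end{equation}
The state $\sigma_1$ is given by constants. For each bank, the circuit computes the following words, where $t$ is a step, $b$ a block, $g$ a group and $y$ a player of that group. The zero word is deemed to name no player.
\begin{itemize}
\item $R_t$ is the bank's address in $\sigma_t$, together with the \emph{stamp} $t\ge1$.
\item $F_{b,g}$ selects the first $R_t$ in block $b$ that names group $g$.
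\item $Q_{g,y}$ selects the first of $F_{1,g},\dots,F_{q,g}$ that names player $y$.
\item $Q'_{g,y}$ consists of the stamp of $Q_{g,y}$ and the output of that player's table on the entry field of $Q_{g,y}$.
\item $F'_{b,g}$ selects $Q'_{g,y}$ for the player $y$ named by $F_{b,g}$.
\item $R'_t$ selects $F'_{b,g}$ for the block $b$ of $t$ and the group $g$ named by $R_t$.
\end{itemize}
The bank contributes the table output in $R_t'$ if the stamp of $R'_t$ is $t$, and zero otherwise. The circuit sets $\sigma_{t+1}$ to the XOR of the contributions. Each bank has $O(q^2)$ selectors, each with at most $q$ words of $O(\lambda)$ bits. Excluding the tables, there are $\tO(q^3)$ gates of fan-in at most two.

The circuit has a consistent assignment of values. Give the states their true values and evaluate the six kinds of words in the order listed. Then the nonzero $F_{b,g}$ are the forwarded requests, and the nonzero $Q_{g,y}$ are the served ones. So $R'_t$ has stamp $t$ exactly when $R_t$ is served, and in that case it carries the answer. The XOR of the contributions is therefore the true $\sigma_{t+1}$.

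\paragraph{A monotone network.}
In a monotone network, every gate has a threshold and \emph{fires} once that many of its inputs have fired. A constant is a gate without inputs and with threshold $0$ or $1$. Represent each bit $u$ of the circuit by two gates $u^0,u^1$, its \emph{rails}. Negation swaps the rails. We set $(u\wedge v)^1=u^1\wedge v^1$ and $(u\wedge v)^0=u^0\vee v^0$, and treat $\vee$ dually.

A table has $4\log q$ input rails, which spell $e=(e_1,e_2)$, and $2\lambda$ output rails. We use one of two acyclic implementations.
\begin{itemize}
\item The \emph{sparse} table stores its entries as constants and applies a selector. It has $\tO(q^2)$ gates.
\item The \emph{dense} table has a \emph{row gate} for each $u\in[q]$, which is the AND of the $\log q$ rails spelling $e_1=u$. It has a \emph{column gate} $(v,r)$ for each $v\in[q]$ and each output rail $r$. This is the OR of the rows $u$ for which $r$ agrees with $x_i(u,v)$. Output rail $r$ is the OR, over $v$, of the AND of column $(v,r)$ with the rails spelling $e_2=v$. This last stage uses $\tO(q)$ gates of fan-in two.
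\end{itemize}
In both cases, if exactly the input rails spelling $e$ fire, then exactly the output rails spelling $x_i(e)$ fire.

The consistent assignment thus gives a fixed point of the monotone network. By induction on the order of firing, no rail that disagrees with the assignment ever fires. Say that a bit \emph{settles} if its correct rail fires, and that a word settles if all its bits do. By \eqref{eq:selector}, a selector whose first match is $i$ settles once $\xi_1,\dots,\xi_i$ and $v_i$ settle. A selector without a match settles once all $\xi_i$ settle.

We claim that every state settles. This holds for $\sigma_1$. Suppose that $\sigma_1,\dots,\sigma_t$ settle, and fix a bank. Let $b$ be the block of $t$ and let $g$ be the group named by $R_t$. Every $F_{b',g}$ with $b'<b$ settles. So does $F_{b,g}$, since its first match is at step $t$ or earlier. Let $y$ be the player named by $F_{b,g}$. The first match of $Q_{g,y}$ is at block $b$ or earlier, so $Q_{g,y}$ settles. Then $Q'_{g,y}$, $F'_{b,g}$ and $R'_t$ settle in turn. As this holds in every bank, $\sigma_{t+1}$ settles.

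In particular, the $1$-rail of the first bit of $\sigma_{T+1}$ fires if and only if $\chase_q=1$.

\paragraph{Layers.}
Place table $i$ in $V_{i,\ell-1}$ and the rest of the network in the hub. Each of the $\Theta(\lambda)$ rails between the hub and table $i$ passes through one identity gate in each of $V_{i,0},\dots,V_{i,\ell-1}$. Inside the hub and inside each table, add unused OR gates as needed to make that part connected by input-independent wires. This changes the sizes by at most a constant factor.

\paragraph{The graph.}
Call a gate \emph{ordinary} if it is neither a row nor a column. An ordinary gate becomes a node with the same threshold, and a column becomes a node of threshold $1$. From each such node hangs a path, its \emph{tail}, with two nodes of threshold $1$ for every outgoing wire. Each of these wires becomes a node of threshold $2$, adjacent to its two tail nodes and to the node of the target gate. We say that the gate node, the tail and the outgoing wire nodes \emph{belong} to the gate, and we place them in its layer.

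It remains to connect the rows. Let $B=q\lambda+1$. For each rail of $e_1$ in a dense table, add a \emph{bundle} of $B$ ordinary identity gates that read this rail. A row becomes a single node of threshold $B\log q$. It is adjacent to the gate nodes of the $\log q$ bundles that spell it, and to the $q\lambda$ columns of which it is an input.

Let $Z$ be the set of nodes that belong to firing gates. By induction on the order of firing, all of $Z$ becomes active. Conversely, no node outside $Z$ has enough neighbors in $Z$ to reach its threshold:
\begin{itemize}
\item All neighbors of a tail node belong to its own gate.
\item A wire node has threshold $2$ and at most one neighbor that belongs to another gate.
\item The node of a non-firing ordinary gate has one neighbor in $Z$ per firing input. If the gate lies in a bundle, its rail does not fire, so the adjacent rows do not fire either.
\item A non-firing column is adjacent to no firing row.
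\item A non-firing row misses a whole bundle. It has at most $B(\log q-1)+q\lambda<B\log q$ neighbors in $Z$.
\end{itemize}
So the final active set is $Z$. We designate the node of the $1$-rail of the first bit of $\sigma_{T+1}$.

Each cut has one edge for every rail between the hub and a table, and these edges form a matching. Thus $d=1$ and $c=O(p\lambda)$. A further layer adds four nodes and five edges per rail. With sparse tables, all degrees are at most $3$, and the input affects only the thresholds of constants, whose nodes have degree $1$. A sparse table has $\tO(q^2)$ nodes. A dense table has $\tO(q)$ nodes and $\tO(q^2)$ edges, and its input affects only the edges between rows and columns. There are $p=\tO(q^2)$ tables, and the hub has $\tO(q^3)$ nodes and edges. This gives the stated sizes. \qed

\section{Proof of Theorem~\ref{thm:alg} (A Matching Algorithm)}\label{app:alg}

Nodes close to their thresholds hand their data to nearby \emph{managers}, which run the process on their behalf. Managers that are close together communicate often, and distant ones rarely. We bound the expected total energy by $\tO(n\min\{\sqrt m,n^{2/3}\})$. A \emph{word} here has $O(\log n)$ bits.

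\paragraph{Tools.}
A rooted spanning tree in which every node knows its parent, children and depth can be built deterministically with $O(\log n)$ energy per node in polynomial time~\cite{AMP}. On a tree with known depths, a broadcast or convergecast of one word costs $O(1)$ energy per tree node.

Nodes can also send many words to the root, at a total cost of $O(1)$ per tree node plus $O(1)$ per word and hop. To do so, give each depth its own interval of polynomially many rounds. At its start, each sender announces how many words follow, and both ends of the edge stay awake that long. Replies retrace the recorded routes at the same cost.

We also use exponential start time clustering~\cite{MPX}; see~\cite[Lemmas 2.1 and 2.2]{MPVX}. For $0<\eta<1$, it partitions a graph into clusters that have rooted spanning trees of depth $O(\eta^{-1}\log n)$ with high probability. A given ball of radius $2$ meets more than one cluster with probability at most $4\eta$. The procedure is a breadth-first search with random start times. We cap these at $O(\eta^{-1}\log n)$, round them to $O(\log n)$ bits, and break ties by identifiers. This alters the partition with probability at most $1/n$. The depth bound then always holds, and the search takes $O(\eta^{-1}\log n)$ rounds.

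\paragraph{Clusters.}
Using the spanning tree, the nodes learn $m$. Let $D=2^L\ge2$ be within a factor two of $\max\{n^{1/3},n/\sqrt m\}$. The whole graph is the only cluster of level $L$. For $i=L-1,\dots,0$, obtain the clusters of level $i$ by clustering inside each cluster of level $i+1$ with $\eta=2^{-i-1}$.

Let $\lev(v)$ be the lowest level at which the cluster of $v$ contains the ball of radius $2$ around $v$, and let $Q(v)$ be that cluster. Then $\Pr[\lev(v)=i+1]=O(2^{-i})$. Hence
\[
\Lambda:=\sum_v2^{\lev(v)}\qquad\text{satisfies}\qquad\EE[\Lambda]=O(n\log n).
\]

\paragraph{Managers and skeletons.}
A node is \emph{large} if its degree exceeds $D$, and \emph{small} otherwise. Each node becomes a \emph{server} independently with probability $\min\{1,(\ln n)/D\}$. A large node with no sampled server in its closed neighborhood also becomes a server. The number $K$ of servers is independent of $\Lambda$, and $\EE[K]=\tO(n/D)$. A cluster of level below $L$ is \emph{staffed} if it contains a server.

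The manager of a large node is a server in its closed neighborhood. The manager of a small node is the root of its lowest staffed cluster. If it has no staffed cluster, its manager is the root of its cluster of level $L-1$.

The \emph{skeleton} of a staffed cluster $Q$ is the union of the paths in its tree from the root to the servers in $Q$ and to the roots of the lower staffed clusters inside $Q$. The skeleton of the top cluster is the whole spanning tree. Other clusters have no skeleton. There are at most $KL$ staffed clusters, so the skeletons of level $i<L$ have $\tO(2^iK)$ nodes in total. All these structures, and the values $\lev(v)$, are computed with $\tO(D)$ energy per node, using the tools above and $O(1)$ exchanges with neighbors per level.

\begin{claim}\label{cl:managers}
If $Q(v)$ has a skeleton, then the managers of $v$ and of all its neighbors lie on it. Otherwise these managers coincide.
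\end{claim}
\begin{proof}
This is clear for the top cluster. Otherwise, let $u$ be $v$ or a neighbor of $v$. If $u$ is large, its manager is a server within distance $2$ of $v$, and hence in $Q(v)$. If $u$ is small and $Q(v)$ is staffed, its manager is the root of $Q(v)$ or of a lower staffed cluster inside it. If $Q(v)$ is not staffed, then all such $u$ are small. They have no staffed cluster of level at most $\lev(v)$, and they share their clusters from that level on. So they have the same manager.
\end{proof}

\paragraph{The algorithm.}
The algorithm runs in \emph{epochs} of a fixed polynomial length. At the start of an epoch, each node knows whether it is active.
\begin{enumerate}
\item \emph{Report.} All nodes wake up for $O(1)$ rounds. Each inactive node $v$ computes its \emph{residual}
\[
r(v)=\max\{0,\ \theta(v)-\text{number of active neighbors}\}.
\]
It is \emph{critical} if $r(v)\le D$. A critical node adds its critical neighbors to a set $J(v)$, which never shrinks. It is \emph{heavy} if $|J(v)|>4D^2$, and \emph{light} otherwise.

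A light node sends its manager the new members of $J(v)$, and $r(v)$ if this value is new. Its first report also gives $\lev(v)$ and says whether $Q(v)$ has a skeleton. A node that turns heavy tells its manager once. A heavy node with residual zero activates itself.

\item \emph{Simulate.} There are $D$ \emph{slots}. Before the first slot and after every slot, each manager applies the following rule exhaustively: activate a light node $v$ that it manages if it knows of $r(v)$ members of $J(v)$ activated in this epoch. If $Q(v)$ has a skeleton, $v$ then becomes \emph{pending} until it is announced or the epoch ends.

In slot $t\in[D]$, for every $i\le L$ such that $2^i$ divides $t$, each skeleton of level $i$ performs a convergecast and a broadcast. It thereby \emph{announces} one pending node of level $i$ in its cluster, if there is one.

\item \emph{Notify.} Managers inform the nodes that they activated. Using the spanning tree, the nodes check whether any node was activated in this epoch, and stop if none was.
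\end{enumerate}

Every activation is justified by the thresholds, and an inactive node with residual zero is activated in the current epoch. So the algorithm stops exactly when the final active set has been reached, after at most $n+1$ epochs.

\begin{claim}\label{cl:epochs}
The number of epochs is $O(\Lambda/D)$.
\end{claim}
\begin{proof}
Call an epoch \emph{rich} if it activates at least $D$ nodes, \emph{busy} if some node is pending at the start of each of its slots, and \emph{heavy} if it activates a heavy node. There are at most $n/D$ rich epochs.

Consider a slot of a busy epoch and a node pending at its start, say of level $i$. The first slot from then on whose index is divisible by $2^i$ lies in the same epoch, and it announces a node of level $i$. Charge the slot to that node. A node $v$ is announced at most once and is charged at most $2^{\lev(v)}$ times. So there are at most $\Lambda/D$ busy epochs.

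At most $2n/D$ epochs are rich or directly follow a rich epoch. Consider any other epoch $e$ that activates a heavy node $v$. All members of $J(v)$ were inactive when $v$ first became critical. Fewer than $D$ of them were activated before epoch $e-1$, since otherwise $v$ would have been activated before epoch $e$. Fewer than $2D$ were activated in epochs $e-1$ and $e$. So at least $4D^2-3D\ge D^2$ members of $J(v)$ stay inactive throughout epoch $e$. Each has a residual in $[1,D]$, which drops because $v$ is activated. The sum of $\min\{D,r(u)\}$ over inactive nodes $u$ starts at no more than $nD$ and never increases. It drops by at least $D^2$ in each such epoch. Hence there are at most $3n/D$ heavy epochs in total.

Finally, consider an epoch that is neither rich, busy nor heavy. At the start of one of its slots nothing is pending, and no node is activated after that. Every node activated in the epoch is light, so it lies in the sets $J(\cdot)$ of its critical neighbors. By Claim~\ref{cl:managers}, their managers know of its activation. Hence every light node that stays inactive has a positive residual in the next epoch. So does every inactive node that was not critical, since fewer than $D$ nodes were activated. The next epoch, if there is one, is therefore heavy or the last. The claim follows because $\Lambda\ge n$ and $D=O(n)$.
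\end{proof}

\paragraph{Energy.}
Apart from the words exchanged between nodes and their managers, one epoch costs total energy
\[
\tO(n)+\sum_{i<L}\frac D{2^i}\cdot\tO(2^iK)=\tO(n+DK).
\]
By Claim~\ref{cl:epochs} and the independence of $K$ and $\Lambda$, the expected sum over all epochs is $\tO(n^2/D)$.

Over the whole execution, a small node $v$ exchanges $O(\deg v)$ words with its manager, each over $\tO(D)$ hops. The degrees of the small nodes sum to at most $\min\{2m,nD\}$. A large node exchanges $O(\min\{\deg v,D^2\})$ words over at most one hop, again announcing their number first. Including the setup, the expected total energy is
\[
\tO\big(n^2/D+\min\{mD,\ nD^2\}\big).
\]
If $m\le n^{4/3}$, then $D=\Theta(n/\sqrt m)$ and this is $\tO(n\sqrt m)$. Otherwise $D=\Theta(n^{1/3})$ and it is $\tO(n^{5/3})$. Dividing by $n$ proves the theorem. \qed

\end{document}
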